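# Exact and Approximate Feedback Capacity of Gaussian Broadcast Channels with Common Noise and Low-Rank Individual Noise

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the $M$-user Gaussian broadcast channel with noiseless feedback. Each user is disturbed by a common noise of variance $\sigma^2>0$ and by its own linear combination, of variance at most $v^2$, of $r$ further noise sources. We show that power $\sigma^2(2^{2R_\Sigma}-1)+v^2(2^{2R_{[r]}}-1)$ suffices for a rate tuple, where $R_\Sigma$ is the sum-rate and $R_{[r]}$ is the sum of the $r$ largest rates. This is proved for $r=1$ when the users' noise coefficients are distinct, and for $r\ge2$ for almost all real coefficients. For $r=1$ it gives the exact equal-rate capacity for every $M$ and every power. It also gives the whole capacity region when the users have equal signal-to-noise ratios, which for $M\ge3$ requires a complex channel. For $r\ge2$ and almost all real coefficients, it determines the capacity region to within a gap that depends only on the coefficients. It also shows that the sum-capacity approaches the full-cooperation capacity, uniformly in the power, as $rv^2/(M\sigma^2)\to0$.

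## 1. Introduction

Outside the physically degraded case, little is known exactly about the capacity of the $M$-user additive white Gaussian noise broadcast channel (AWGN-BC) with feedback. Dueck [1] gave the first broadcast channel on which feedback helps. Ozarow and Leung [2] showed that it helps on the two-user AWGN-BC, and they derived an outer bound from El Gamal's theorem on physically degraded channels [3]. Kramer [4] extended their code to $M\ge3$. Elia [5] and Ardestanizadeh et al. [6] obtained better codes from control theory. Truong and Yamamoto [7] reached the sum-rate of the LQG (linear quadratic Gaussian) code of [6] by posterior matching [8]. Belhadj Amor et al. [9] proved that no linear-feedback code has a larger sum-rate on the symmetric channel with independent noises.

For correlated noises, the closest earlier results concern high power. Gastpar et al. [10] proved that the two-user sum-capacity approaches the full-cooperation bound when the noise correlation is not $\pm1$. They also obtained prelog $M$ for noise covariances of rank one with distinct nonzero variances. In [6] it is shown that the largest prelog among complex noise covariances of rank $k$ is $M-k+1$. Truong and Yamamoto [7] note that the code of [10] works poorly at moderate power, and they leave open the design of good codes for these channels.

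In this paper, we treat correlated noises at every power. We write the noise of user $m$ as $Z+\mathbf v_m^T\mathbf U$. Here $Z$ is common and has variance $\sigma^2>0$, and $\mathbf U$ consists of $r$ independent sources of unit variance. With $v=\max_m\|\mathbf v_m\|$, our main result is that a rate tuple is achievable with power $P$ if

$$\sigma^2\left(2^{2R_\Sigma}-1\right)+v^2\left(2^{2R_{[r]}}-1\right)\le P. \tag{1}$$

The first term is the power that would be needed if all users cooperated. The individual noises are paid for only through the $r$ largest rates, however many users there are. We prove (1) in two cases.

- **$r=1$, with distinct real or complex coefficients (Theorem 2).** Here (1) is also necessary whenever a noisiest user has the largest rate. This gives the exact equal-rate capacity for every $M$. It gives the whole capacity region when the coefficients have equal magnitudes.
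- **$r\ge2$, with almost all real coefficients (Theorem 3).** Here (1) describes the capacity region to within a gap independent of $P$ and $\sigma^2$. The sum-capacity is at least that of a single user with noise variance $\sigma^2+v^2r/M$. For coefficients drawn uniformly from a ball, we also find the exact leading term of the equal-rate loss against full cooperation as $M\to\infty$.

The code runs the Schalkwijk–Kailath recursion [11], in the form used in [7], against the common noise alone. No user observes the output to which this recursion is matched. Each user therefore obtains the transmitted number masked by individual noise, much like a share in Shamir's secret sharing [12]. We arrange that the masks of $M-r$ such transmissions collapse to $r$ numbers, which one common codeword then reveals.

Several ingredients come from earlier work. Broadcasting a description of the noise is Dueck's idea [1], developed in [13], [14]. For $r=1$ the masks are collapsed by a variant of the successive noise cancellation of [10]. For $r\ge2$ we combine the monomial sets of interference alignment [15], [16] with an automorphism of a polynomial ring.

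Two problems are not settled here. For $r=1$ and unequal magnitudes, we determine only part of the boundary of the capacity region exactly. For independent noises we have $r=M-1$, and our bounds do not meet when $M\ge3$.

The rest of the paper proceeds as follows. Section 2 gives the model and an outer bound. Section 3 describes the code, and Section 4 analyzes it. Section 5 treats $r=1$. Section 6 states the results for $r\ge2$, and Section 7 proves Theorem 3. Section 8 compares our code with linear-feedback codes.

## 2. Channel Model and Preliminaries

### 2.1 Mathematical Notations

Logarithms are to base 2, and $C(x)\equiv\frac12\log(1+x)$. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\nu\in\{1,2\}$ is its real dimension. Rates are counted per real dimension. Complex Gaussian variables are circularly symmetric, and their variance is the mean squared modulus.

For a rate tuple $\mathbf R$ and a set $\mathcal S$ of users, let $R_{\mathcal S}\equiv\sum_{m\in\mathcal S}R_m$. We write $R_\Sigma$ for the sum of all rates and $R_{[r]}$ for the sum of the $r$ largest. We use two known results.

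**Lemma 1** (cf. [17]). *Let $P',\theta>0$ and $R<C(P'/\theta)$. Draw at most $2^{\nu nR}$ codewords independently and uniformly from the sphere $\|\mathbf c\|^2=nP'$ in $\mathbb F^n$. Suppose that the transmitted index and the additive disturbance $\mathbf N$ are jointly independent of the codebook, and that $\mathbb P(\|\mathbf N\|^2\le n\theta)\to1$. Then the error probability of nearest-neighbor decoding tends to zero.*

*Proof.* The inner product of $\mathbf N$ with the transmitted codeword is $o(n)$ in probability. Hence, with probability tending to one, the cosine of the angle between that codeword and the received vector is at least $\sqrt{P'/(P'+\theta)}-o(1)$. Any other codeword reaches this cosine with probability at most $2^{-\nu nC(P'/\theta)+o(n)}$. The union bound finishes the proof. ∎

**Lemma 2** ([18]). *Let $\mathcal M$ be a set of $N\ge2$ Laurent monomials in finitely many variables, with $1\in\mathcal M$. For almost every real point $\xi$ there is $c>0$ with the following property. For every $H\ge1$, every nonzero integer combination $F$ of $\mathcal M$ with coefficients of magnitude at most $H$ satisfies*

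$$|F(\xi)|\ge c\,H^{-N+1/2}.$$

To see this, let $f_1,\dots,f_{N-1}$ be real analytic on a connected open set, and linearly independent together with $1$. Kleinbock and Margulis [18] prove that, for almost every $\xi$ and every $\epsilon>0$, only finitely many integer vectors $(z_0,\mathbf z)$ with $\mathbf z\ne0$ satisfy $|z_0+\sum_iz_if_i(\xi)|\le\|\mathbf z\|_\infty^{-(N-1)-\epsilon}$. Apply this on each open orthant with $\epsilon=1/2$. Then discard the null set on which some nonzero $F$ vanishes.

### 2.2 AWGN-BCs with Feedback

At time $t$, user $m\in\{1,\dots,M\}$ receives

$$Y_t^{(m)}=X_t+Z_t+\mathbf v_m^T\mathbf U_t. \tag{2}$$

The common noise $Z_t$ is Gaussian with variance $\sigma^2>0$, and $\mathbf U_t\in\mathbb F^r$ is standard Gaussian. These variables are independent of each other, over time, and of the messages. We call $\mathbf v_m\in\mathbb F^r$ the *signature* of user $m$, and put $v\equiv\max_m\|\mathbf v_m\|$.

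We assume that $r\ge1$ and that the differences $\mathbf v_m-\mathbf v_{m'}$ span $\mathbb F^r$. Then $r\le M-1$, and the $M$ outputs together are equivalent to $(X_t+Z_t,\mathbf U_t)$. In particular, the full-cooperation capacity is $C(P/\sigma^2)$.

The messages $W_m$ are independent and uniform on sets of size $\lceil2^{\nu nR_m}\rceil$. The input $X_t$ is a function of the messages and of all past outputs, so the encoder knows all past values of $Z$ and $\mathbf U$. User $m$ decodes $W_m$ from its own $n$ outputs.

A tuple is achievable if the error probabilities tend to zero while $\limsup_n\frac1n\sum_t\mathbb E|X_t|^2\le P$. The capacity region $\mathcal C(P)$ is the closure of the set of achievable tuples. The sum-capacity $C_\Sigma$ is the largest $R_\Sigma$ in this region. The equal-rate capacity $R^*$ is the largest $R$ with $(R,\dots,R)\in\mathcal C(P)$.

**Remark 1.** Every AWGN-BC can be written as (2). Take for $\mathbf U$ an orthonormal basis of the span of the differences between the users' noises. Take for $Z$ the part of any user's noise that is orthogonal to this span. We exclude only the case of identical outputs ($r=0$) and the case where cooperating users see $X$ without noise ($\sigma^2=0$).

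For a nonempty set $\mathcal S$ of users, let $d_{\mathcal S}$ be the distance from the origin to the affine hull of $\{\mathbf v_m:m\in\mathcal S\}$. The next lemma is the outer bound of [2], [3], applied to $\mathcal S$ and its complement. We include its short proof.

**Lemma 3.** *Every $\mathbf R\in\mathcal C(P)$ satisfies, for every nonempty $\mathcal S$,*

$$\sigma^2\left(2^{2R_\Sigma}-1\right)+d_{\mathcal S}^2\left(2^{2R_{\mathcal S}}-1\right)\le P. \tag{3}$$

*Proof.* By continuity, we may assume that $\mathbf R$ is achievable. Let $\mathbf u$ be the point of the affine hull nearest to the origin. Define

$$Y_t=X_t+Z_t,\qquad Y_t'=Y_t+\mathbf u^T\mathbf U_t,\qquad \mathbf U'_t=\left((\mathbf v_m-\mathbf u)^T\mathbf U_t\right)_{m\in\mathcal S}.$$

The outputs of the users in $\mathcal S$ are functions of $(Y'_t,\mathbf U'_t)$. Each $\mathbf v_m-\mathbf u$ with $m\in\mathcal S$ is orthogonal to $\mathbf u$. Hence $\mathbf U'_t$ is independent of $Y'_t$, the messages and the past, taken together.

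Let $\mathcal G_t=(W_{\mathcal S},Y^{t-1},\mathbf U^{t-1})$. Let $\eta_t$ be the variance of a Gaussian variable on $\mathbb F$ whose entropy is $h(Y_t|\mathcal G_t)$. By the conditional entropy power inequality, $h(Y'_t|\mathcal G_t)$ is at least the entropy of a Gaussian variable of variance $\eta_t+d_{\mathcal S}^2$. Fano's inequality gives

$$\nu n\,(R_{\mathcal S}-o(1))\le\sum_t\left[h(Y'_t)-h(Y'_t|\mathcal G_t)\right]\le\frac\nu2\sum_t\log\frac{P+\sigma^2+d_{\mathcal S}^2+o(1)}{\eta_t+d_{\mathcal S}^2}.$$

For the other users it gives

$$\nu n\,(R_\Sigma-R_{\mathcal S}-o(1))\le I(W_{\mathcal S^c};Y^n,\mathbf U^n|W_{\mathcal S})=\sum_t\left[h(Y_t|\mathcal G_t)-h(Z_t)\right]=\frac\nu2\sum_t\log\frac{\eta_t}{\sigma^2}.$$

The function $x\mapsto\log(2^x+d_{\mathcal S}^2)$ is convex and increasing. The two inequalities therefore imply, as $n\to\infty$,

$$P+\sigma^2+d_{\mathcal S}^2\ge2^{2R_{\mathcal S}}\left(\sigma^22^{2(R_\Sigma-R_{\mathcal S})}+d_{\mathcal S}^2\right),$$

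which is (3). ∎

## 3. A Two-Layer Coding Scheme for AWGN-BCs with Feedback

The input is the sum of a lower layer of power $p$ and an upper layer of power $P-p$. The lower layer consists of *runs*, and the upper layer is a common codeword.

### 3.1 Runs and Packets

Put $a=\sqrt{\sigma^2/(p+\sigma^2)}=2^{-C(p/\sigma^2)}$. A run of length $T$ starts from a number $A\in\mathbb F$ known to the encoder. It sends $S_1=A$ and then

$$S_{t+1}=\frac1a\left(S_t-(1-a^2)(S_t+Z_t)\right)=aS_t-\frac{1-a^2}{a}Z_t. \tag{4}$$

This recursion has stationary variance $p$, and

$$\mathbb ES_t=a^{t-1}\mathbb EA,\qquad \mathbb E|S_t|^2\le a^{2(t-1)}\mathbb E|A|^2+p. \tag{5}$$

Reversing (4) gives $S_t=aS_{t+1}+(1-a^2)(S_t+Z_t)$. Iterating this relation shows that user $m$, once it has removed the upper layer, can compute

$$\hat A^{(m)}\equiv(1-a^2)\sum_{t=1}^Ta^{t-1}\left(S_t+Z_t+\mathbf v_m^T\mathbf U_t\right)=A+\mathbf v_m^T\mathbf B-\Xi, \tag{6}$$

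where

$$\mathbf B=(1-a^2)\sum_{t=1}^Ta^{t-1}\mathbf U_t,\qquad \Xi=a^TS_{T+1}.$$

The *mask* $\mathbf B$ is known to the encoder at the end of the run. Its entries have mean zero and variance at most 1. The residual satisfies

$$\mathbb E|\Xi|^2\le a^{2T}\left(\mathbb E|A|^2+p\right). \tag{7}$$

Let $\mathcal S$ be a set of $k$ users, and let $1\le\kappa\le k$ and $\delta>0$. A *packet* gives a message of $\nu b$ bits to each user in $\mathcal S$. A *$(\kappa,\delta)$-packet code* for $\mathcal S$ is a procedure of the following form, defined for all large $b$.

- The encoder performs $k-\kappa$ consecutive runs, each of length $T=\lceil(1+\delta)b/C(p/\sigma^2)\rceil$, so that $a^T\le2^{-(1+\delta)b}$. The starting value of a run may depend on the messages and on earlier masks. Its second moment is bounded independently of $b$.
- From the messages and the masks, the encoder computes an *index* of at most $\nu\kappa(1+\delta)b$ bits.
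- From the index and its own values (6), each user in $\mathcal S$ recovers its message, with error probability tending to zero as $b\to\infty$.

We call $\mathcal S$ *$\kappa$-deliverable* if such a code exists for every $p>0$ and $\delta>0$. Every set of $k$ users is $k$-deliverable, since the index can list all the messages.

### 3.2 Encoding Scheme

Number the users so that $R_1\ge\dots\ge R_M$. Put $R_{M+1}=0$, $\rho_k=R_k-R_{k+1}$ and $\kappa_k=\min(k,r)$. Then

$$\sum_k\kappa_k\rho_k=R_{[r]},\qquad\sum_k(k-\kappa_k)\rho_k=R_\Sigma-R_{[r]}. \tag{8}$$

Transmission uses $J+1$ blocks of length $n$.

**Lower layer, in blocks $i=1,\dots,J$.**

- For each $k$ with $\rho_k>0$, the encoder takes a fresh packet for users $1,\dots,k$, with $b=\lceil n\rho_k\rceil$.
- It performs the runs of a $(\kappa_k,\delta)$-packet code for each packet, in disjoint time slots. The lower layer is zero in unused slots.
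- It collects the indices of these packets into one index $I_i$.

**Upper layer, in blocks $i=2,\dots,J+1$.**

- The encoder adds the codeword $\mathbf c_i(I_{i-1})$. The codebooks are drawn independently as in Lemma 1, with $P'=P-p$.

### 3.3 Decoding Scheme

- Each user decodes every upper-layer codeword by the nearest-neighbor rule, treating the lower layer as noise.
- It subtracts these codewords and computes (6) for every run.
- It decodes its packets of block $i$ with the help of $I_i$.

## 4. Error Analysis for the Two-Layer Coding Scheme

**Theorem 1.** *Suppose that every nonempty set $\mathcal S$ of users is $\min(|\mathcal S|,r)$-deliverable. Then every rate tuple satisfying (1) belongs to $\mathcal C(P)$.*

*Proof.* Since $\mathcal C(P)$ is closed, we may assume that (1) is strict. Put $p_0=\sigma^2(2^{2(R_\Sigma-R_{[r]})}-1)$. Then (1) reads

$$2^{2R_{[r]}}(p_0+\sigma^2+v^2)<P+\sigma^2+v^2.$$

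Hence we can choose $p\in(p_0,P)$ and $\delta>0$ such that

$$(1+\delta)(R_\Sigma-R_{[r]})<C\!\left(\frac p{\sigma^2}\right),\qquad(1+\delta)R_{[r]}<C\!\left(\frac{P-p}{p+\sigma^2+v^2+\delta}\right). \tag{9}$$

By (8) and the first inequality, the runs fit into one block when $n$ is large. By (8), the index $I_i$ has at most $\nu n(1+\delta)R_{[r]}+O(1)$ bits.

*Upper layer.* The lower layer of block $i$ and the index $I_i$ are functions of the messages and noises of block $i$ only. In particular, they are independent of the codebooks.

The disturbance seen by user $m$ is $S_t+Z_t+\mathbf v_m^T\mathbf U_t$. Within a run, it differs from a stationary ergodic Gaussian process by a geometrically decaying term of bounded expected energy. That process has variance $p+\sigma^2+\|\mathbf v_m\|^2$, because $S_t$ is independent of $(Z_t,\mathbf U_t)$. In unused slots the disturbance is white, with smaller variance.

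The number of runs does not depend on $n$. So the energy of the disturbance in a block is at most $n(p+\sigma^2+v^2+\delta)$ with probability tending to one. By Lemma 1 and (9), all users decode $I_1,\dots,I_J$ with probability tending to one.

*Lower layer.* On this event the users obtain exactly the values (6) and the correct indices. The number of packets is fixed, so the total error probability tends to zero. We fix codebooks for which this holds.

*Power and rate.* Let $\mathbf S_i$ be the lower layer of block $i$. By (5), $\mathbb E\|\mathbf S_i\|^2\le np+O(1)$ and $\|\mathbb E\mathbf S_i\|=O(1)$. Since $\mathbf S_i$ is independent of $I_{i-1}$, every choice of codebooks gives

$$\mathbb E\|\mathbf S_i+\mathbf c_i(I_{i-1})\|^2\le nP+O(\sqrt n).$$

The first and last blocks carry only one layer, so the power constraint holds. User $m$ receives at least $\nu nR_m$ bits in each of $J$ blocks. Thus $\frac J{J+1}\mathbf R$ is achievable for every $J$, and $\mathbf R\in\mathcal C(P)$. ∎

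**Remark 2.** The $k-r$ runs of a packet produce $r(k-r)$ mask entries. Sending all of them would cost at least as many bits as the runs deliver. The task in Sections 5 and 7 is to replace them by only $r$ numbers.

## 5. $M$-User AWGN-BCs with One Individual Noise Source

In this section $r=1$, so the signatures are scalars $v_m$.

**Theorem 2.** *Let $r=1$ and $M\ge2$, and let $v_1,\dots,v_M\in\mathbb F$ be distinct. Then every tuple satisfying (1) belongs to $\mathcal C(P)$. Moreover, the following hold.*

*(a) If some user with $|v_m|=v$ has the largest rate, then $\mathbf R\in\mathcal C(P)$ if and only if*

$$\sigma^2\left(2^{2R_\Sigma}-1\right)+v^2\left(2^{2\max_mR_m}-1\right)\le P. \tag{10}$$

*(b) The equal-rate capacity is $R^*=\frac12\log q$, where $q\ge1$ is the unique solution of*

$$\sigma^2(q^M-1)+v^2(q-1)=P. \tag{11}$$

*(c) If $|v_m|=v$ for all $m$, then $\mathcal C(P)$ is exactly the set of tuples satisfying (10), and $C_\Sigma=MR^*$.*

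*Proof.* We show that every set $\mathcal S$ of $k\ge2$ users is 1-deliverable.

Represent the message of user $m$ by a point $\Theta_m\in\mathbb F$ whose real coordinates lie in $\{0,2^{-b},\dots,1-2^{-b}\}$. Since the signatures are distinct, there are unique coefficients $c_0,\dots,c_{k-1}$ with

$$\sum_{j=0}^{k-1}c_jv_m^j=\Theta_m,\qquad m\in\mathcal S.$$

They are bounded independently of $b$.

Number the runs $j=0,\dots,k-2$, with masks $B_j$ and residuals $\Xi_j$. Their starting values are

$$A_0=c_0,\qquad A_j=c_j-B_{j-1}\quad(1\le j\le k-2).$$

After the last run, the encoder computes $K=c_{k-1}-B_{k-2}$. All these numbers have bounded second moments. By (6), the masks cancel in a telescoping sum:

$$\sum_{j=0}^{k-2}v_m^j\hat A_j^{(m)}+v_m^{k-1}K=\Theta_m-\sum_{j=0}^{k-2}v_m^j\,\Xi_j,\qquad m\in\mathcal S. \tag{12}$$

The index is a quantization of each real coordinate of $K$ on $[-b,b]$, with step $2^{-b}/b$. It has $\nu b+O(\log b)$ bits.

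By Markov's inequality and (7), with probability tending to one we have $|K|\le b$ and $|\Xi_j|\le2^{-b}/b$ for all $j$. Then (12) gives each user its message point to within $O(2^{-b}/b)$, and rounding recovers the message. So $\mathcal S$ is 1-deliverable, and Theorem 1 gives (1).

For $r=1$, condition (1) is (10). Under the hypothesis of (a), Lemma 3 with $\mathcal S=\{m\}$ shows that (10) is necessary, because $d_{\{m\}}=|v_m|$. This hypothesis holds for equal rates, which gives (b). It holds for all tuples when the magnitudes are equal, which gives the region in (c). Finally, $\max_mR_m\ge R_\Sigma/M$, so equal rates maximize $R_\Sigma$ in (10). ∎

**Remark 3.** Part (c) covers the complex channels with $v_m=ve^{i\theta_m}$ and distinct phases, for every $M$. These model an interferer that reaches all users with the same strength but with different phases. For real channels, part (c) applies only to $M=2$, whereas parts (a) and (b) apply to every $M$.

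## 6. $M$-User AWGN-BCs with Several Individual Noise Sources

**Theorem 3.** *Let $\mathbb F=\mathbb R$ and $2\le r\le M-1$. For Lebesgue-almost every $(\mathbf v_1,\dots,\mathbf v_M)\in\mathbb R^{Mr}$, and for all $\sigma^2>0$ and $P>0$, every tuple satisfying (1) belongs to $\mathcal C(P)$.*

The proof is given in Section 7. We first show how close (1) is to the capacity region. For almost all signatures, any $r$ of them are linearly independent. Then $d\equiv\min_{|\mathcal S|=r}d_{\mathcal S}$ is positive, and $d\le v$.

**Corollary 1.** *For almost all signatures in Theorem 3, the region (1) is within $\log(v/d)$ bits per user of $\mathcal C(P)$, for all $P$ and $\sigma^2$.*

*Proof.* Let $\mathbf R\in\mathcal C(P)$, and put $R'_m=\max\{R_m-\log(v/d),0\}$. If $\mathbf R'=0$, it satisfies (1). Otherwise $R'_{[r]}\le R_{[r]}-\log(v/d)$, and so

$$v^2\left(2^{2R'_{[r]}}-1\right)\le d^2\left(2^{2R_{[r]}}-1\right).$$

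Lemma 3, applied to the $r$ users with the largest rates, now shows that $\mathbf R'$ satisfies (1). ∎

**Corollary 2.** *For the channels of Theorem 2, and for almost all signatures in Theorem 3,*

$$C\!\left(\frac P{\sigma^2+v^2r/M}\right)\le MR^*\le C_\Sigma\le C\!\left(\frac P{\sigma^2}\right). \tag{13}$$

*In particular, at every power, $C_\Sigma$ is within $C\big(rv^2/(M\sigma^2)\big)$ of the full-cooperation capacity.*

*Proof.* Take equal rates and put $Q=2^{2R_\Sigma}$. By concavity,

$$2^{2R_{[r]}}-1=Q^{r/M}-1\le\frac rM(Q-1).$$

So (1) holds if $(\sigma^2+v^2r/M)(Q-1)\le P$, which gives the lower bound. The upper bound follows from Lemma 3. The last claim follows from $C(P/\sigma^2)-C(P/(\sigma^2+x))\le C(x/\sigma^2)$ for $x\ge0$. ∎

Thus, on these channels, feedback asymptotically removes the individual noise when $v^2/\sigma^2$ is bounded and $r=o(M)$. The next result shows that both the number $r$ and the coefficient $v^2$ in (1) are asymptotically exact for random signatures.

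**Corollary 3.** *Fix $r\ge1$, $P>0$ and $\sigma^2>0$. Let $\mathbf v_1,\mathbf v_2,\dots$ be independent and uniform in the ball of radius $v_*$ about the origin of $\mathbb R^r$. With probability one, the equal-rate capacity of the first $M$ users satisfies*

$$MR^*=C\!\left(\frac P{\sigma^2}\right)\left(1-\frac{r\,v_*^2+o(1)}{M(P+\sigma^2)}\right),\qquad M\to\infty. \tag{14}$$

*Proof.* With probability one, Theorem 2 or 3 applies for every $M>r$. Put $\bar d=\max_{|\mathcal S|=r}d_{\mathcal S}$. By (1) and (3), there is $\gamma_M\in[\bar d^{\,2},v^2]$ such that

$$\sigma^2\left(2^{2MR^*}-1\right)+\gamma_M\left(2^{2rR^*}-1\right)=P. \tag{15}$$

Given a small $\epsilon>0$, choose $r$ affinely independent interior points of the ball on a hyperplane at distance $v_*-\epsilon$ from the origin. The distance from the origin to the affine hull is continuous near this configuration. Almost surely, the signatures come arbitrarily close to each of these points. Hence $\liminf\bar d\ge v_*-\epsilon$. Since $v\le v_*$, we get $\gamma_M\to v_*^2$.

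Write $C_0=C(P/\sigma^2)$. By (13), $MR^*\to C_0$. Equation (15) can be written as

$$(P+\sigma^2)\left(1-2^{-2(C_0-MR^*)}\right)=\gamma_M\left(2^{2rR^*}-1\right).$$

Both exponents tend to zero. Expanding each side to first order gives (14). ∎

## 7. Proof of Theorem 3

By Theorem 1, it suffices to show that every set $\mathcal S$ of $k>r$ users is $r$-deliverable. We first collapse the masks exactly in a polynomial ring. We then show that the runs can imitate this ring at a negligible cost.

Introduce indeterminates $x_{m,l}$ for $m\in\mathcal S$ and $1\le l\le r$. Let $\mathcal R$ be the ring of Laurent polynomials in them with integer coefficients. Let $\xi$ be the point $x_{m,l}=v_{m,l}$, where $v_{m,l}$ is the $l$-th entry of $\mathbf v_m$.

We assume that all entries are nonzero, and that the conclusion of Lemma 2 holds at $\xi$ for every $\mathcal S$ and every $\mathcal M$. This excludes only a countable union of null sets.

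### 7.1 Collapsing the Masks

Put $g_m=x_{m,1}/x_{m,2}$. Every Laurent monomial can be written uniquely as

$$\prod_{m\in\mathcal S}\Big(g_m^{e_m}\prod_{l=2}^rx_{m,l}^{e_{m,l}}\Big)$$

with integer exponents. Define a ring homomorphism $\phi$ of $\mathcal R$ by

$$\phi(x_{m,l})=x_{m,l}/g_m\qquad\text{for all }m,l.$$

It fixes every $g_m$. On monomials, it replaces $e_m$ by $e_m-\sum_{l\ge2}e_{m,l}$ and leaves the other exponents unchanged. Hence $\phi$ is an automorphism, and

$$g_m^j\,\phi^j(x_{m,l})=x_{m,l}\qquad\text{for all }j. \tag{16}$$

Let $\mathbf L$ be the $k\times k$ matrix whose row for user $m$ is

$$\left(1,\ g_m,\ \dots,\ g_m^{k-r-1},\ x_{m,1},\ \dots,\ x_{m,r}\right).$$

The entries of a row are distinct monomials, and different rows use different indeterminates. So the $k!$ terms of $\Delta\equiv\det\mathbf L$ are distinct monomials up to sign, and $\Delta\ne0$.

Given $\Theta_m\in\mathcal R$ for $m\in\mathcal S$, define

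$$(c_0,\dots,c_{k-r-1},c'_1,\dots,c'_r)^T=\operatorname{adj}(\mathbf L)\,(\Theta_m)_{m\in\mathcal S},\qquad A_j=\phi^{-j}(c_j). \tag{17}$$

Here and below, $j$ ranges over $0,\dots,k-r-1$. For arbitrary $G_{j,l}\in\mathcal R$, define

$$F_{m,j}=A_j+\sum_{l=1}^rx_{m,l}G_{j,l},\qquad K_l=c'_l-\sum_j\phi^j(G_{j,l}). \tag{18}$$

The polynomials $G_{j,l}$ play the role of the masks, and $F_{m,j}$ plays the role of (6).

**Lemma 4.** *For every $m\in\mathcal S$, the polynomials $F_{m,0},\dots,F_{m,k-r-1}$ and $K_1,\dots,K_r$ determine $\Theta_m$.*

*Proof.* By (16) and (17),

$$g_m^j\phi^j(F_{m,j})=g_m^jc_j+\sum_lx_{m,l}\,\phi^j(G_{j,l}).$$

Summing over $j$ and using (18), we obtain

$$\sum_jg_m^j\phi^j(F_{m,j})+\sum_lx_{m,l}K_l=\sum_jg_m^jc_j+\sum_lx_{m,l}c'_l=\Delta\,\Theta_m.$$

Since $\mathcal R$ is an integral domain and $\Delta\ne0$, this determines $\Theta_m$. ∎

### 7.2 Nearly Invariant Sets of Monomials

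For integers $D\ge1$ and $s\ge0$, let $\mathcal M_s$ be the set of monomials with

$$|e_m|\le D^2+sD,\qquad|e_{m,l}|\le D+s.$$

Let $\mathcal P_s(H)$ be the set of integer combinations of $\mathcal M_s$ with coefficients of magnitude at most $H$.

On $\mathcal M_s$, the maps $\phi^{\pm1}$ change only the exponents $e_m$, each by at most $(r-1)(1+s)D$. Therefore applying $\phi^{\pm1}$, or multiplying by a fixed element of $\mathcal R$, maps $\mathcal P_s(H)$ into some $\mathcal P_{s'}(\lambda'H)$, where $s'$ and $\lambda'$ do not depend on $D$ or $H$.

Formulas (17) and (18) use a fixed number of these operations and of additions. Hence there are integers $s$ and $\lambda\ge2$, depending only on $k$ and $r$, such that

$$\text{all }\Theta_m\in\mathcal P_0(H),\ \text{all }G_{j,l}\in\mathcal P_0(2H)\quad\Longrightarrow\quad A_j,\ F_{m,j},\ K_l\in\mathcal P_s(\lambda H). \tag{19}$$

Put $N=|\mathcal M_0|$ and

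$$N'=|\mathcal M_s|=(2D^2+2sD+1)^k(2D+2s+1)^{k(r-1)}.$$

As $D\to\infty$, we have $N\to\infty$ and $N'/N\to1$. Given $\delta>0$, fix $D$ so large that

$$\frac{N'+1}N+(k-r)\frac{N'-N+1}N<1+\delta. \tag{20}$$

For a packet with $b$ bits per user, put

$$H=\lceil2^{b/N}\rceil,\qquad w=H^{-N'}.$$

From now on, constants may depend on everything except $b$. By Lemma 2, there is $c>0$ such that

$$|F(\xi)-F'(\xi)|\ge c\,H^{1/2}w\qquad\text{for all distinct }F,F'\in\mathcal P_s(\lambda H). \tag{21}$$

The next lemma rounds a real mask to a polynomial, up to a shift that takes few bits to describe. Its proof is Ruzsa's covering argument [19].

**Lemma 5.** *For large $b$ there is a set $\mathcal T\subset\mathbb R$ with $|\mathcal T|=O(bH^{N'-N+1})$ and the following property. For every $y\in[-bH,bH]$, there are $\tau\in\mathcal T$ and $G\in\mathcal P_0(2H)$ with $|y-\tau-G(\xi)|<w$.*

*Proof.* Let $\mathcal A$ be the union of the open intervals of length $w$ centered at the points $G(\xi)$, $G\in\mathcal P_0(H)$. By (21), these intervals are disjoint for large $b$. So $\mathcal A$ has measure $(2H+1)^Nw$, and it lies in an interval of length $O(H)$.

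Choose a maximal set $\mathcal T\subset[-bH,bH]$ for which the translates $\tau+\mathcal A$ are disjoint. Comparing measures gives

$$|\mathcal T|\,(2H+1)^Nw=O(bH),$$

which is the stated bound.

By maximality, $y+\mathcal A$ meets $\tau+\mathcal A$ for some $\tau\in\mathcal T$. Thus $y-\tau$ is at distance less than $w$ from $G'(\xi)-G''(\xi)$ for some $G',G''\in\mathcal P_0(H)$. Take $G=G'-G''$. ∎

### 7.3 The Packet Code

*Encoding.* Since $|\mathcal P_0(H)|\ge2^b$, we can represent the message of user $m$ by a polynomial $\Theta_m\in\mathcal P_0(H)$. The encoder computes (17) and starts run $j$ from the real number $A_j(\xi)/H$. By (19), this number is bounded independently of $b$.

Let $\mathbf B_j=(B_{j,1},\dots,B_{j,r})^T$ and $\Xi_j$ be the mask and residual of run $j$. By (20), $2^{-(1+\delta)b}=o(H^{-N'-1})$. Hence (7) and Markov's inequality show that, with probability tending to one,

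$$|B_{j,l}|\le b\quad\text{and}\quad H|\Xi_j|\le w\qquad\text{for all }j,l. \tag{22}$$

If some $|B_{j,l}|$ exceeds $b$, the encoder sends an arbitrary index. Otherwise it uses Lemma 5 to choose $\tau_{j,l}\in\mathcal T$ and $G_{j,l}\in\mathcal P_0(2H)$ with

$$|HB_{j,l}-\tau_{j,l}-G_{j,l}(\xi)|<w. \tag{23}$$

The index lists the shifts $\tau_{j,l}$ and the polynomials $K_1,\dots,K_r$ of (18). By (19) and Lemma 5, its length is at most

$$rN'\log(2\lambda H+1)+r(k-r)\log|\mathcal T|+O(1)\le rb\left[\frac{N'}N+(k-r)\frac{N'-N+1}N\right]+O(\log b).$$

By (20), this is at most $r(1+\delta)b$ for large $b$.

*Decoding.* Let $\hat A_j^{(m)}$ be the value (6) that user $m$ obtains from run $j$. The user computes

$$H\hat A_j^{(m)}-\sum_lv_{m,l}\tau_{j,l}=A_j(\xi)+\sum_lv_{m,l}\left(HB_{j,l}-\tau_{j,l}\right)-H\,\Xi_j.$$

On the event (22), inequality (23) shows that this equals $F_{m,j}(\xi)+O(w)$.

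By (19) and (21), for large $b$ the polynomial $F_{m,j}$ is the element of $\mathcal P_s(\lambda H)$ whose value at $\xi$ is nearest to this number. The user therefore recovers every $F_{m,j}$. It reads $K_1,\dots,K_r$ from the index and obtains $\Theta_m$ by Lemma 4.

This is an $(r,\delta)$-packet code. Since $p$ and $\delta$ were arbitrary, $\mathcal S$ is $r$-deliverable, and Theorem 3 follows from Theorem 1. ∎

## 8. Relation to Linear-Feedback Codes

Consider the symmetric complex channel with $r=1$ and $v_m=ve^{2\pi i(m-1)/M}$. Let every user have rate $R=\frac12\log q$. By [6, Theorem 1, Lemma 6 and Section VI], the LQG code with the symmetric parameters used there needs power

$$P_{\rm LQG}=\sigma^2(q^M-1)+v^2\left(q-q^{1-M}\right).$$

By Theorem 2, the least power over all codes is

$$P_{\min}=\sigma^2(q^M-1)+v^2(q-1).$$

The difference $v^2(1-q^{1-M})$ is positive at every positive rate. It is negligible relative to the total at high power, but

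$$\lim_{R\to0}\frac{P_{\rm LQG}}{P_{\min}}=\frac{M(\sigma^2+v^2)}{M\sigma^2+v^2}.$$

This ratio is close to $M$ when $v^2$ is much larger than $M\sigma^2$.

For $M=2$ and $\sigma^2=v^2=1/2$, the two noises are independent with unit variance. In this case $P_{\rm LQG}$ corresponds to the linear-feedback sum-capacity [9], which the posterior matching code of [7] also attains. That sum-rate is therefore below the sum-capacity given by Theorem 2.

## 9. Conclusion

We matched the feedback recursion to the common noise alone and removed the individual noise with one common codeword. For one individual noise source and distinct signatures, this gives the exact equal-rate capacity for any number of users. It gives the whole capacity region when the signal-to-noise ratios are equal. For several sources and almost all real signatures, it gives the capacity region to within a gap independent of the power. On those channels it approaches full cooperation as $rv^2/(M\sigma^2)\to0$.

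It remains open whether the outer bound (3) is the whole capacity region for $r=1$, $M\ge3$ and unequal magnitudes. It would also be useful to know which signatures, if any, are true exceptions to Theorem 3 when they are in general position.

## References

[1] G. Dueck, "Partial feedback for two-way and broadcast channels," *Information and Control*, vol. 46, 1980.

[2] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[3] A. El Gamal, "The capacity of the physically degraded Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

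[6] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012. Numbering follows arXiv:1102.3214.

[7] L. V. Truong and H. Yamamoto, "Posterior matching for Gaussian broadcast channels with feedback," arXiv:1404.2520.

[8] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082; *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

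[12] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[13] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] R. Venkataramanan and S. S. Pradhan, "An achievable rate region for the broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[18] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

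[19] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge University Press, 2006, Chapter 2.
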